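# Rotation Manifolds in Wasserstein Space: Realization and Rigidity for Wassmap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wassmap algorithm of Hamm, Henscheid and Kang recovers translations and dilations of an image exactly, but not rotations in general. We study the inverse problem: which geometries can the rotations of a single image have? In the plane we determine all the Euclidean ones. Every orbit of the rotation group in Hilbert space with finite length occurs exactly, for an image made of nested curves obtained from Kepler's equation. In contrast, among uniform shapes without holes, only the disc has a rotation manifold that is a round circle traversed once. We prove this with a sharp stability estimate. In every dimension, we also construct an image from which Wassmap recovers rotation, translation and scale simultaneously and exactly.

## 1. Introduction

Manifold learning seeks the few parameters behind a large collection of data. Isomap [12] does this by applying multidimensional scaling (MDS) to estimated geodesic distances. Wassmap [8] treats images as probability measures and supplies MDS with their Wasserstein distances. On translates of any generating image it returns the translation vectors, and on coordinate dilations it returns the dilation factors up to a diagonal scaling.

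### 1.1. Challenges posed by rotations

A nontrivial rotation is not the gradient of a convex function, so the arguments for translations and dilations do not apply to it. The rotation experiment in [8] produces what looks like a circle, and its analysis is left open there. It is now known that exact recovery of a circle fails for ellipses [10].

Rather than fixing an image and estimating its distances, we ask:

> Which configurations can Wassmap return exactly when its input consists of rotated copies of one image?

One might expect very few. Wasserstein space is curved, and even for an ellipse the squared distance has infinitely many harmonics as a function of the angle. An exact embedding in finite dimensions requires all but finitely many harmonics to cancel.

### 1.2. Rotation manifolds in Wasserstein space

Let $\mathbb W_2(\mathbb R^m)$ be the set of probability measures with $M_2(\mu)=\int|x|^2d\mu<\infty$, equipped with the quadratic Wasserstein distance $W_2$. A measure is *centered* if its mean is zero. The rotation manifold of a generator $\mu_0$ is
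$$\mathcal M^{\rm rot}(\mu_0)=\{R_\#\mu_0:R\in SO(m)\}.$$

Throughout, Wassmap means classical MDS applied to squared $W_2$ distances, without the optional graph step. If the input distances are those of points in $\mathbb R^d$, Wassmap with embedding dimension $d$ returns these points up to rigid transformation [8, §3.1]. We call $\mathcal M^{\rm rot}(\mu_0)$ *Euclidean* if each of its finite subsets embeds isometrically in some $\mathbb R^d$.

For $m=2$, identify $\mathbb R^2$ with $\mathbb C$, and let $\mu_\theta$ be the rotation of $\mu_0$ by $\theta$. All distances are determined by the even, continuous *profile*
$$f_{\mu_0}(\theta)=W_2(\mu_0,\mu_\theta)^2.$$

### 1.3. Main results

Informally, we prove the following.

- The Euclidean rotation manifolds of planar images are exactly the curves $\theta\mapsto(\sqrt{a_k}\,e^{ik\theta})_{k\ge1}$ with $a_k\ge0$ and $\sum k^2a_k<\infty$ (Theorem 3.1). For example, there is an image whose rotations form a trefoil knot in the three-sphere. Finitely many negative MDS eigenvalues can also be prescribed (Theorem 3.7).
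- A uniform shape without holes gives a round circle, traversed once, only if it is a disc. The defect is at least quadratic in the asymmetry of the shape, and this exponent is optimal (Theorem 4.1). The conclusion fails if one hole is allowed.
- In every dimension there is a centered image with $W_2(R_\#\mu_0,R'_\#\mu_0)=\|R-R'\|_F$ for all rotations, where $\|\cdot\|_F$ is the Frobenius norm. Wassmap is then exact on the whole similarity group (Theorem 5.1).

Section 2 gives a superposition principle. Sections 3 and 4 treat realization and rigidity in the plane, Section 5 treats higher dimensions, and Section 6 treats discrete data.

### 1.4. Prior art

The closest work is by Negrini and Nurbekyan [10]. They show that the rotation manifold of a uniform ellipse is isometric to a circle only when its axes are equal. An off-center disc does give a circle, since its rotations are translates [10, 16]. Hamm and Korzeniowski [9] derive lower bounds for the profile from the mean and covariance, using Gelbrich's inequality [6]. Those bounds vanish for centered images with scalar covariance, such as the one in the last item above. To our knowledge, the realization problem has not been considered before.

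Von Neumann and Schoenberg [14] described the invariant Hilbertian metrics on the circle; see [1] for the connection with MDS. Our treatment of curves is related to transport between convex boundaries [5] and to the reduction of transport on a circle to the choice of one shift [3]. The Bessel expansions associated with Kepler's equation are classical [15, Ch. 17].

The rigidity proof combines Gromov's isoperimetric argument, in its optimal transport form (see [4]), with the quantitative Saint-Venant inequality [2]. It uses Kelvin's analogy between torsion and fluid in a rotating vessel. Torsion inequalities have also been used to prove radial symmetry of vortex patches [7].

## 2. Basics of Optimal Transport and Nested Rings

We use two standard facts. First, Taylor's formula along an optimal coupling gives, for $w\in C_c^\infty(\mathbb R^m)$,
$$\Big|\int w\,d\nu-\int w\,d\mu\Big|\le\|\nabla w\|_{L^2(\mu)}W_2(\mu,\nu)+\tfrac12\|\nabla^2w\|_\infty W_2(\mu,\nu)^2.\tag{2.1}$$

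Second, a coupling of measures in $\mathbb W_2$ is optimal if it is concentrated on the subdifferential of a lower semicontinuous convex function [13, Theorem 2.12]. Suppose $\mu$ is concentrated on $X$, and that $v\in L^2(\mu;\mathbb R^m)$ and $\psi:X\to\mathbb R$ satisfy
$$\psi(y)-\psi(x)-v(x)\cdot(y-x)\ge-\tfrac12|x-y|^2\qquad(x,y\in X).\tag{2.2}$$
Then $\mathrm{id}+v$ is an optimal map. Indeed, for $x\in X$, the vector $x+v(x)$ is a subgradient at $x$ of
$$y\mapsto\sup_{p\in X}\big\{\tfrac12|p|^2+\psi(p)+(p+v(p))\cdot(y-p)\big\}.$$

**Definition 2.1.** A probability measure $\nu$ with support $X\subset\{\frac12\le|x|\le\frac32\}$ is a *ring* if, for every $R\in SO(m)$, there are continuous $v,\psi$ on $X$ that satisfy (2.2) and
$$(\mathrm{id}+v)_\#\nu=R_\#\nu,\qquad |v|\le\tfrac1{100},\qquad|\psi|\le\tfrac1{100}.$$

Rings placed at different scales do not exchange mass.

**Lemma 2.2.** *Let $\nu_1,\nu_2,\dots$ be rings. Let $w_j\ge0$ satisfy $\sum w_j=1$ and $\sum36^jw_j<\infty$. Then $\mu_0=\sum w_j(6^j\,\mathrm{id})_\#\nu_j$ belongs to $\mathbb W_2(\mathbb R^m)$, and*
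$$W_2(\mu_0,R_\#\mu_0)^2=\sum_j36^jw_j\,W_2(\nu_j,R_\#\nu_j)^2\qquad(R\in SO(m)).$$

*Proof.* The second moment is at most $\frac94\sum36^jw_j$. Fix $R$, and let $v_j,\psi_j$ be as in Definition 2.1. On the $j$th piece put
$$v(x)=6^jv_j(6^{-j}x),\qquad\psi(x)=36^j\psi_j(6^{-j}x).$$
Inequality (2.2) holds within each piece by scaling. If $x,y$ lie in different pieces and $r$ is the larger scale, then $|x-y|\ge r/2-r/4=r/4$. The left side of (2.2) is therefore at least
$$-\frac{2r^2}{100}-\frac r{100}|x-y|\ge-\frac{36}{100}|x-y|^2.$$
Thus $\mathrm{id}+v$ is optimal, and its cost is the stated sum. ∎

The proof does not use the condition $|x|\ge\frac12$ for the innermost ring $\nu_1$.

## 3. Planar Rotation Manifolds: Realization

**Theorem 3.1.** *A function $f$ is the profile of some $\mu_0\in\mathbb W_2(\mathbb R^2)$ with Euclidean rotation manifold if and only if*
$$f(\theta)=\sum_{k\ge1}a_k|e^{ik\theta}-1|^2,\qquad a_k\ge0,\qquad\sum_{k\ge1}k^2a_k<\infty.\tag{3.1}$$
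*Every generator satisfies $M_2(\mu_0)\ge\sum k^2a_k$. If $f\ne0$, there is a centered generator that attains this bound up to an absolute factor. It is supported on disjoint real-analytic Jordan curves, one for each nonzero $a_k$.*

By Lemma 2.2, the main task is to construct a ring whose profile has a single harmonic. We first compute the profile of a nearly circular curve, and then invert the formula. Set $\varepsilon=1/2000$; the constants are not optimized.

### 3.1. Closed curves

**Lemma 3.2.** *Let $z(t)=\sum_nz_ne^{int}=e^{it}+\eta(t)$ be $C^1$, with $|\eta|,|\eta'|\le\varepsilon$. Then $z$ is a Jordan curve, $\nu=z_\#(dt/2\pi)$ is a ring, and*
$$f_\nu(\theta)=2C(0)-2\max_s\operatorname{Re}\big(e^{-i\theta}C(s)\big),\qquad C(s)=\sum_n|z_n|^2e^{ins}.\tag{3.2}$$

*Proof.* For $|t-t'|\le\pi$,
$$|z(t)-z(t')|\ge(2/\pi-\varepsilon)|t-t'|\ge\tfrac12|t-t'|.\tag{3.3}$$
So $z$ is injective on the circle, and periodic functions of $t$ are functions on the curve.

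Fix $\theta$. For a shift $s$, put
$$v(t)=e^{-i\theta}z(t+s)-z(t)=(e^{i(s-\theta)}-1)e^{it}+e^{-i\theta}\eta(t+s)-\eta(t).$$
The map $\mathrm{id}+v$ sends $\nu$ to its rotation by $-\theta$. In $L^2(dt/2\pi)$, its cost is
$$\|v\|_2^2=2C(0)-2\operatorname{Re}(e^{-i\theta}C(s)).$$
Choose $s$ to minimize this cost. Comparison with $s=\theta$ gives $\|v\|_2\le2\varepsilon$. Hence $|e^{i(s-\theta)}-1|\le4\varepsilon$, and $|v|,|v'|\le6\varepsilon$.

We have $C'(s)=-\frac1{2\pi}\int z(t+s)\overline{z'(t)}\,dt$. Stationarity in $s$ therefore says that $\int(z+v)\cdot z'\,dt=0$. Since also $\int z\cdot z'\,dt=0$, the function
$$\psi(t)=\int_0^tv(\tau)\cdot z'(\tau)\,d\tau$$
is periodic. It satisfies $|\psi|\le6\pi\varepsilon(1+\varepsilon)<1/100$. For $|t-t'|\le\pi$, (3.3) gives
$$\big|\psi(t')-\psi(t)-v(t)\cdot(z(t')-z(t))\big|\le3\varepsilon(1+\varepsilon)|t-t'|^2\le13\varepsilon|z(t')-z(t)|^2.$$
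This proves (2.2). Thus $\nu$ is a ring, and the best shift is optimal among all couplings. ∎

### 3.2. Inversion by Kepler's equation

The maximum in (3.2) is the support function of the curve $C$. To prescribe it, we must parametrize a given convex curve so that all its Fourier coefficients are nonnegative. Their square roots then define $z$. We use the parametrization by arclength.

Let $k\ge2$. Let $h$ be an even real trigonometric polynomial with period $2\pi/k$ and mean $1$, such that $h+h''>0$. Define
$$\sigma(\theta)=\int_0^\theta(h+h''),\qquad I_n=\frac1{2\pi}\int_0^{2\pi}e^{i\theta-in\sigma(\theta)}d\theta\quad(n\in1+k\mathbb Z).$$
The numbers $I_n$ are real because $\sigma$ is odd.

**Lemma 3.3.** *Suppose that all $I_n\ge0$ and*
$$|\sqrt{I_1}-1|+\sum_{n\ne1}\sqrt{I_n}<\varepsilon.\tag{3.4}$$
*Then the real-analytic curve*
$$z(t)=\sum_{n\in1+k\mathbb Z}\frac{\sqrt{I_n}}{|n|}e^{int}\tag{3.5}$$
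*defines a centered ring with profile $2h(0)-2h(\theta)$.*

*Proof.* Let $\gamma=(h+ih')e^{i\theta}$, so that $\gamma'=i\sigma'e^{i\theta}$. The function $\varphi\mapsto\operatorname{Re}(e^{-i\theta}\gamma(\varphi))$ has derivative $-\sigma'(\varphi)\sin(\varphi-\theta)$. Its maximum is therefore $h(\theta)$, attained at $\varphi=\theta$.

The function $C=\gamma\circ\sigma^{-1}$ is real-analytic, with $C(0)=h(0)$ and $C(s+2\pi/k)=e^{2\pi i/k}C(s)$. Its Fourier coefficients thus vanish outside $1+k\mathbb Z$, and in particular at $n=0$.

With $\theta=\sigma^{-1}(s)$, we have $C'(s)=ie^{i\theta}$ and $C''(s)\,ds=-e^{i\theta}d\theta$. Hence $n^2\widehat C(n)=I_n$, so the coefficients in (3.5) satisfy $|z_n|^2=\widehat C(n)$. They decay exponentially, and (3.4) gives the hypothesis of Lemma 3.2. The conclusion follows from (3.2). ∎

**Lemma 3.4.** *Let $\kappa=10^{-8}$. For every $k\ge1$ there is a centered ring $\nu_k$, supported on a real-analytic Jordan curve, with*
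$$f_{\nu_k}(\theta)=\kappa_k|e^{ik\theta}-1|^2,\qquad\kappa_k\ge\kappa/k^2.$$

*Proof.* For $k=1$, apply Lemma 3.2 to $z(t)=e^{it}/(1-\sqrt\kappa\,e^{it})$. Its hypothesis holds because $(1-\sqrt\kappa)^{-2}-1<\varepsilon$. The curve $C(s)=e^{is}/(1-\kappa e^{is})$ is a circle with center $\kappa/(1-\kappa^2)$ and rightmost point $C(0)$. This gives the claim with $\kappa_1=\kappa/(1-\kappa^2)$.

For $k\ge2$, take $h=1+\frac{\kappa}{k^2-1}\cos k\theta$. Then
$$\sigma(\theta)=\theta-\frac\kappa k\sin k\theta,$$
which is Kepler's equation for $k\theta$, with eccentricity $\kappa$. The Bessel functions satisfy $e^{ix\sin\varphi}=\sum_jJ_j(x)e^{ij\varphi}$ and $J_{-j}(-x)=J_j(x)$. For $n=1+jk$ we obtain
$$I_n=J_j(\kappa n/k)=J_{|j|}\big(\kappa|j+1/k|\big).$$

For $l\ge1$, one has $J_l>0$ on $(0,l]$ and $|J_l(x)|\le(|x|/2)^l/l!$ [15, §§15.3, 3.31]. When $j\ne0$, the last argument above lies in $(0,\frac32\kappa|j|]$. Using $l!\ge(l/e)^l$, we get
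$$0<I_{1+jk}\le(3\kappa)^{|j|}.$$
Also $1-\kappa^2\le I_1=J_0(\kappa/k)\le1$. The left side of (3.4) is therefore at most
$$\kappa^2+\frac{2\sqrt{3\kappa}}{1-\sqrt{3\kappa}}<4\cdot10^{-4}<\varepsilon,$$
uniformly in $k$. Lemma 3.3 gives the claim with $\kappa_k=\kappa/(k^2-1)$. ∎

*Proof of Theorem 3.1.* Suppose that $\mathcal M^{\rm rot}(\mu_0)$ is Euclidean, with profile $f$. As in [14], we use the inequality
$$\sum_{j,l}c_j\overline{c_l}f(\theta_j-\theta_l)\le0\qquad\text{whenever }\sum_jc_j=0.$$
Take $\theta_j=2\pi j/N$ and $c_j=e^{ik\theta_j}$, and let $N\to\infty$. This gives
$$a_k:=-\frac1{2\pi}\int_0^{2\pi}f(\theta)\cos k\theta\,d\theta\ge0.$$
Fejér's theorem at $\theta=0$ shows that $2\sum a_k$ equals the mean of $f$. So the series in (3.1) converges uniformly to $f$. Using the rotation itself as a transport map gives $f(\theta)\le M_2(\mu_0)\theta^2$. Fatou's lemma, as $\theta\to0$, yields $\sum k^2a_k\le M_2(\mu_0)$.

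Conversely, assume (3.1). Any radial measure realizes $f=0$, so let $f\neq0$. Put
$$Z=\sum_k\frac{a_k}{36^k\kappa_k},\qquad w_k=\frac{a_k}{Z\,36^k\kappa_k}.$$
Then $\sum w_k=1$ and $\sum36^kw_k\le(\kappa Z)^{-1}\sum k^2a_k<\infty$. Apply Lemma 2.2 to the rings of Lemma 3.4, and dilate the result by $\sqrt Z$. The resulting measure is centered, has profile $f$, and has second moment at most $\frac9{4\kappa}\sum k^2a_k$. The map $\mu_\theta\mapsto(\sqrt{a_k}e^{ik\theta})_k$ is an isometry into $\ell^2$. ∎

**Corollary 3.5.** *Let $\rho$ be a continuous orthogonal representation of $SO(2)$ on $\mathbb R^d$, and let $\xi\in\mathbb R^d$. There is a generator supported on finitely many analytic curves such that, for any angles $\theta_1,\dots,\theta_N$, Wassmap recovers $\{\rho(\theta_i)\xi\}$ from $\{\mu_{\theta_i}\}$ up to rigid transformation.*

*Proof.* Decomposing $\rho$ into irreducibles writes $|\rho(\theta)\xi-\xi|^2$ as a finite sum of the form (3.1). ∎

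**Remark 3.6.** Taking $a_2=a_3=1$ and all other $a_k=0$ gives a drawing with two curves whose rotation manifold is the trefoil $(e^{2i\theta},e^{3i\theta})$. This drawing has no rotational symmetry, yet the first harmonic is absent from its embedding. The generator is far from unique: changing the phases of the terms with $n\ne1$ in (3.5) leaves the profile unchanged.

### 3.3. Negative eigenvalues

The coefficients $a_k$ are the normalized MDS eigenvalues (see Section 6). The construction also allows us to prescribe negative ones.

**Theorem 3.7.** *Let $b_2,\dots,b_L$ be any real numbers. For every sufficiently large $a$, some measure on a single analytic Jordan curve has profile*
$$a|e^{2i\theta}-1|^2+\sum_{l=2}^Lb_l|e^{2il\theta}-1|^2.$$

*Proof.* Take $k=2$ and
$$h_\delta=1+\frac\kappa3\cos2\theta+\delta\sum_{l=2}^Lb_l\cos2l\theta.$$
It suffices to verify the hypotheses of Lemma 3.3 for small $\delta>0$. Dilation by $\delta^{-1/2}$ then gives the claim with $a=\kappa/(3\delta)$. The condition $h_\delta+h_\delta''>0$ holds by continuity.

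The associated function $\sigma_\delta$ is entire and odd, and $\sigma_\delta'$ is real on the imaginary axis. The function $\sigma_0'(-i\tau)=1-\kappa\cosh2\tau$ has a simple zero $\tau_0>0$. Hence there are real $\tau_\delta\to\tau_0$ with $\sigma_\delta'(-i\tau_\delta)=0$.

Put $\Phi_\delta(x)=-i\sigma_\delta(x-i\tau_\delta)$. Then $\Phi_\delta(0)$ is real, $\Phi_\delta'(0)=0$, and
$$\operatorname{Re}\Phi_0(x)=-\tau_0+\tfrac12\tanh(2\tau_0)\cos2x,\qquad\Phi_0''(0)=-2\tanh2\tau_0.$$
On $[-\pi/2,\pi/2]$, the functions $\Phi_\delta$ converge to $\Phi_0$ with all derivatives. So for some $c>0$ and all small $\delta$, we have $\operatorname{Re}\Phi_\delta(x)-\Phi_\delta(0)\le-cx^2$ there.

For odd $n$, the number $I_n$ is the mean of the entire, $\pi$-periodic function $e^{\pm i\theta-i|n|\sigma_\delta(\theta)}$, where the sign is that of $n$. Shifting the contour gives
$$I_n=\frac{e^{\pm\tau_\delta+|n|\Phi_\delta(0)}}\pi\int_{-\pi/2}^{\pi/2}e^{\pm ix}e^{|n|(\Phi_\delta(x)-\Phi_\delta(0))}dx.$$
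Substitute $x=y/\sqrt{|n|}$ and use dominated convergence. As $|n|\to\infty$ and $\delta\to0$ jointly, the integral multiplied by $\sqrt{|n|}$ tends to $\sqrt{\pi/\tanh2\tau_0}>0$. Thus there are $n_0,\delta_0$ such that $I_n>0$ whenever $|n|\ge n_0$ and $\delta\le\delta_0$. The finitely many remaining $I_n$ are positive at $\delta=0$, and hence for small $\delta$.

Finally, $|I_n|\le e^{\tau_\delta+|n|\Phi_\delta(0)}$ and $\Phi_0(0)<0$. The left side of (3.4) is therefore continuous at $\delta=0$, where the inequality is strict. ∎

## 4. Silhouettes: Rigidity

A *silhouette* is a compact set $E\subset\mathbb R^2$ of positive area whose complement is connected. It may have several components, and no boundary regularity is assumed. The Fraenkel asymmetry of a set is
$$\mathcal A(E)=\min\big\{|E\triangle D|/|E|:D\text{ a disc with }|D|=|E|\big\}.$$

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\mu_0$ be uniform on a silhouette $E$. If $\alpha,\beta\ge0$ and*
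$$\alpha|e^{i\theta}-1|\le W_2(\mu_0,\mu_\theta)\le\beta|e^{i\theta}-1|\quad\text{for all }\theta,$$
*then*
$$\beta^2-\alpha^2\ge c\,|E|\,\mathcal A(E)^2.$$
*In particular, $W_2(\mu_0,\mu_\theta)\equiv r|e^{i\theta}-1|$ for some $r\ge0$ if and only if $E$ is a disc up to a null set.*

On a circle traversed once, the squared speed equals half the mean squared distance. The next two lemmas place these quantities on opposite sides of $M_2(\mu_0)-|E|/2\pi$.

**Lemma 4.2.** *If $\mu_0$ is uniform on a compact set $E$ of positive area, then*
$$\frac1{4\pi}\int_0^{2\pi}f_{\mu_0}(\theta)\,d\theta\le M_2(\mu_0)-\frac{|E|}{2\pi}.$$

*Proof.* Let $D$ be the open disc of area $|E|$ centered at the origin, and let $\omega$ be uniform on $D$. Then $M_2(\omega)=|E|/2\pi$.

The Brenier map from $\omega$ to $\mu_0$ is $T=\nabla\phi$ with $\phi$ convex. Its Alexandrov Hessian has determinant $1$ almost everywhere in $D$ [13, Theorems 2.12 and 4.8]. By convexity and the arithmetic–geometric mean inequality, $\Delta\phi\ge2$ as a measure on $D$.

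Test this against $\frac12(r^2-|x|^2)_+$ and let $r$ increase to the radius of $D$. This gives $\int x\cdot T\,d\omega\ge M_2(\omega)$. So $V=T-\mathrm{id}$ satisfies
$$\|V\|_{L^2(\omega)}^2\le M_2(\mu_0)-M_2(\omega).$$

The operators $U_\theta F(x)=e^{i\theta}F(e^{-i\theta}x)$ form an orthogonal representation on $L^2(\omega;\mathbb R^2)$. They fix $\mathrm{id}$, and $U_\theta T$ sends $\omega$ to $\mu_\theta$. Hence $f_{\mu_0}(\theta)\le\|V-U_\theta V\|^2$. The mean of the right side is $2\|V\|^2-2\|\overline V\|^2$, where $\overline V$ is the mean of $U_\theta V$. Dropping the last term proves the lemma. ∎

We need the quantitative Saint-Venant inequality of Brasco, De Philippis and Velichkov [2, (1.11)]. It gives an absolute $c>0$ such that, if $U\subset\mathbb R^2$ is open with finite area and $u\in H_0^1(U)$ solves $-\Delta u=2$, then
$$\int_U|\nabla u|^2\le\Big(\frac1{2\pi}-c\,\mathcal A(U)^2\Big)|U|^2.\tag{4.1}$$

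**Lemma 4.3.** *If $\mu_0$ is uniform on a silhouette $E$ and $W_2(\mu_0,\mu_\theta)\le\beta|\theta|$ for all $\theta$, then*
$$\beta^2\ge M_2(\mu_0)-\frac{|E|}{2\pi}+c\,|E|\,\mathcal A(E)^2.$$

*Proof.* Write $x^\perp=(-x_2,x_1)$. Apply (2.1) to $\mu_0$ and $\mu_\theta$, divide by $|\theta|$, and let $\theta\to0$. For every $w\in C_c^\infty(\mathbb R^2)$ this gives $\int\nabla w\cdot x^\perp d\mu_0\le\beta\|\nabla w\|_{L^2(\mu_0)}$. Therefore
$$\beta^2\ge2\int\nabla w\cdot x^\perp d\mu_0-\int|\nabla w|^2d\mu_0=M_2(\mu_0)-\frac1{|E|}\int_E|x^\perp-\nabla w|^2.\tag{4.2}$$

The complement of $E$ in the Riemann sphere is open and connected. Exhaust it by increasing compact connected sets that contain a neighborhood of infinity. Their complements $U_n$ are bounded open sets decreasing to $E$, and every component of $U_n$ is simply connected.

Let $u_n\in H_0^1(U_n)$ solve $-\Delta u_n=2$. The smooth field $(x+\nabla u_n)^\perp$ has zero curl, so it is a gradient on $U_n$. Multiplying its potential by a cutoff gives $w\in C_c^\infty(\mathbb R^2)$ with $\nabla w=(x+\nabla u_n)^\perp$ near $E$. For this $w$,
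$$\int_E|x^\perp-\nabla w|^2\le\int_{U_n}|\nabla u_n|^2.$$
Apply (4.1) and (4.2). Since $|U_n\setminus E|\to0$, we have $|U_n|\to|E|$ and $\mathcal A(U_n)\to\mathcal A(E)$, and the claim follows. ∎

*Proof of Theorem 4.1.* The mean of $|e^{i\theta}-1|^2$ is $2$, so Lemma 4.2 gives $\alpha^2\le M_2(\mu_0)-|E|/2\pi$. Subtracting this from Lemma 4.3 proves the estimate. If $\alpha=\beta$, then $\mathcal A(E)=0$. Conversely, rotating a disc with center $p$ translates it by $(e^{i\theta}-1)p$, which gives $r=|p|$. ∎

**Remark 4.4.** The exponent $2$ cannot be lowered. The centered ellipse with semiaxes $1\pm\delta$ has asymmetry of order $\delta$. Its rotations are the images of the unit disc under $R_\theta\operatorname{diag}(1+\delta,1-\delta)R_\theta^T$. Coupling through the disc shows that $\alpha=0$ and $\beta=2\delta$ are admissible.

## 5. Rotation Manifolds in Higher Dimensions

### 5.1. Exact recovery of pose

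**Theorem 5.1.** *Let $m\ge2$ and $S\in\mathbb R^{m\times m}$. There are a centered measure $\mu_0$, uniform on a union of $m+1$ spherical shells, and a constant $b>0$ with the following property. For $\lambda>0$, $R\in SO(m)$ and $t\in\mathbb R^m$, let $\mu_{\lambda,R,t}$ be the pushforward of $\mu_0$ by $x\mapsto\lambda Rx+t$. Then*
$$W_2(\mu_{\lambda,R,t},\mu_{\lambda',R',t'})^2=|t-t'|^2+\|(\lambda R-\lambda'R')S\|_F^2+b(\lambda-\lambda')^2.$$
*Thus Wassmap recovers the points $(t_i,\lambda_iR_iS,\sqrt b\,\lambda_i)$ up to rigid transformation. For $S=I$, the covariance of $\mu_0$ is scalar.*

*Proof.* Let $q_1,\dots,q_{m+1}$ be the vertices of a regular simplex, normalized so that $\sum q_j=0$ and $\frac1{m+1}\sum q_jq_j^T=I$. The shells
$$\Omega_j=\{6^{mj}\le|x|^m\le6^{mj}+1\},\qquad1\le j\le m+1,$$
have equal volumes. Put $p_j=\delta Sq_j$, with $\delta>0$ so small that all $|p_j|\le1/300$.

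The uniform measure on $6^{-j}(\Omega_j+p_j)$ is a ring. To see this, take the constant field $v=6^{-j}(R-I)p_j$ and $\psi(x)=v\cdot x$. By Lemma 2.2, the uniform measure $\mu$ on $\bigcup_j(\Omega_j+p_j)$ satisfies
$$W_2(\mu,R_\#\mu)^2=\frac1{m+1}\sum_j|(R-I)p_j|^2=\delta^2\|(R-I)S\|_F^2.$$
Let $\mu_0$ be the dilation of $\mu$ by $1/\delta$. It is centered, with covariance $SS^T+\frac bmI$ for some $b>0$.

Expanding the quadratic cost and using that $\mu_0$ is centered gives
$$W_2(\mu_{\lambda,R,t},\mu_{\lambda',R',t'})^2=|t-t'|^2+(\lambda-\lambda')^2M_2(\mu_0)+\lambda\lambda'W_2(R_\#\mu_0,R'_\#\mu_0)^2.$$
Substitute $M_2(\mu_0)=\|S\|_F^2+b$ and $W_2(R_\#\mu_0,R'_\#\mu_0)=\|(R-R')S\|_F$. ∎

**Remark 5.2.** Theorem 4.1 fails as soon as one hole is allowed. In the plane, take the annulus $\Omega_2-p$ together with the unit disc centered at a small $p\ne0$. The argument above and the observation after Lemma 2.2 give the profile $|p|^2|e^{i\theta}-1|^2$. This set is not radial about any point, and its complement has two components.

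### 5.2. General orbits

An approximate form of Corollary 3.5 holds with smooth images, precisely in dimensions two and three.

**Proposition 5.3.** *Let $m\in\{2,3\}$, let $\rho$ be a continuous orthogonal representation of $SO(m)$ on $\mathbb R^d$, and let $\xi\in\mathbb R^d$. For every $K>1$, some $\mu_0$ with smooth positive density satisfies*
$$K^{-1}|\rho(R)\xi-\rho(R')\xi|\le W_2(R_\#\mu_0,R'_\#\mu_0)\le K|\rho(R)\xi-\rho(R')\xi|$$
*for all $R,R'$. For each $m\ge4$, there is an orbit for which this fails for every $\mu_0$ and every $K$.*

*Proof.* We use the standard linearization of $W_2$ (see [11]). Let $g$ be the standard Gaussian density. For $m\le3$, every real irreducible representation of $SO(m)$ is a space of spherical harmonics, and its invariant inner product is unique up to scale.

Multiply the harmonics for the irreducible summands of $\rho$ by suitably normalized radial bumps, with disjoint supports away from the origin. This gives a linear map $\zeta\mapsto u_\zeta\in C_c^\infty(\mathbb R^m)$ such that
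$$u_{\rho(R)\zeta}=u_\zeta\circ R^{-1},\qquad\int|\nabla u_\zeta|^2g=|\zeta|^2.$$
For $|\zeta|=|\xi|$ and small $\delta>0$, let $\mu^\zeta$ have density
$$g-\delta\operatorname{div}(g\nabla u_\zeta)=(1+O(\delta))g.$$
Then $R_\#\mu^\zeta=\mu^{\rho(R)\zeta}$.

Write $W=W_2(\mu^\zeta,\mu^{\zeta'})$ and $w=u_{\zeta'-\zeta}$. The linear interpolation of the two densities solves the continuity equation with flux $\delta g\nabla w$. Its kinetic energy bounds $W^2$ [13, Theorem 8.1], so $W\le(1+O(\delta))\delta|\zeta-\zeta'|$. Since $\|\nabla^2w\|_\infty=O(|\zeta-\zeta'|)$, inequality (2.1) gives
$$\delta|\zeta-\zeta'|^2=\int w\,d(\mu^{\zeta'}-\mu^\zeta)\le(1+O(\delta))|\zeta-\zeta'|\,W.$$
These bounds are uniform in $\zeta,\zeta'$. For small $\delta$, the dilation of $\mu^\xi$ by $1/\delta$ is the required generator.

For $m\ge4$, take $\xi=e_1\wedge e_2\in\Lambda^2\mathbb R^m$. The upper bound forces $\mu_0$ to be invariant under $SO(2)\times SO(m-2)$, so $\mu_0$ is a mixture of uniform measures on products of spheres. It is then also invariant under $\operatorname{diag}(-1,1,-1,1,\dots,1)$. This rotation sends $\xi$ to $-\xi$, contradicting the lower bound. ∎

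## 6. Consequences for Discrete Wassmap

Suppose the profile is $\sum_{k\le L}a_k|e^{ik\theta}-1|^2$, with coefficients of either sign, and we sample $N>2L$ equally spaced angles. The centered MDS matrix has entries
$$B_{jl}=\sum_{k\le L}a_k\cos k(\theta_j-\theta_l).$$
Its eigenvalues are the numbers $Na_k/2$, each taken twice, together with zeros. Theorem 3.1 therefore realizes every finite list of paired positive eigenvalues, although the data always have a single parameter. An elbow in the scree plot need not indicate the intrinsic dimension, even when the embedding is exact.

In [8], exact recovery for translations and dilations passes to discrete generators. Rotations behave differently.

**Corollary 6.1.** *If $\mu_0\in\mathbb W_2(\mathbb R^2)$ has finite support and $\mathcal M^{\rm rot}(\mu_0)$ is Euclidean, then $\mu_0$ is a Dirac mass.*

*Proof.* As $\gamma$ ranges over the couplings of $\mu_0$ with itself, the numbers $\int x\overline y\,d\gamma$ form a possibly degenerate convex polygon $P\subset\mathbb C$. The profile is
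$$2M_2(\mu_0)-2\max_{p\in P}\operatorname{Re}(e^{-i\theta}p).$$
By (3.1), this function is $C^2$. The support function of a polygon is differentiable in every direction only if the polygon is a point. The identity and product couplings then give $M_2(\mu_0)=|\int x\,d\mu_0|^2$, so the variance is zero. ∎

Our examples remain stable under discretization. By the triangle inequality, replacing a generator by a measure within $W_2$ distance $\delta$ changes every distance on its rotation manifold by at most $2\delta$.

## 7. Conclusion and Future Outlook

Finite length is the only restriction on which Hilbert space orbits occur as planar rotation manifolds. Among silhouettes, only the disc gives the expected circle, while nested shells give exact pose recovery in every dimension.

Three questions remain open. The generators in Theorem 3.1 are supported on curves, and we do not know whether every finite spectrum can be realized exactly by a smooth density. For $SO(3)$, we do not know whether every orbit in Proposition 5.3 has an exact realization. Finally, Theorem 4.1 concerns circles traversed once. A noncircular silhouette with $k$-fold symmetry might give a circle traversed $k$ times, although [10] excludes ellipses.
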